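# Threshold Saturation under Random Bursts: The Role of the Dimension of Spatial Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper analyzes spatially-coupled (SC) systems with $K$-dimensional coupling in which every section suffers an independent random burst of erasures. The systems are scalar double-well density-evolution recursions, such as those of regular low-density parity-check codes. Each section is coupled to $n$ sections, the side length is a sufficiently large power of $n$, and two opposite faces are terminated. With high probability, the belief-propagation threshold is shown to lie within $n^{-\alpha}$ of the Maxwell threshold of the bursty system, for every $\alpha<2/(5-K)$ if $K\le4$ and for every $\alpha$ if $K\ge5$. The exponent is optimal for $K=1,2$. The loss relative to the burst-free potential threshold is $n^{-1/2+o(1)}$, $n^{-2/3+o(1)}$, and $n^{-1+o(1)}$ for $K=1,2,3$, and is asymptotic to an explicit multiple of $1/n$ for $K\ge4$.

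## I. Introduction

Kudekar et al. [1] showed that a terminated chain of low-density parity-check (LDPC) codes can be decoded by belief propagation (BP) almost up to the optimal threshold of the underlying code. For scalar recursions, this *threshold saturation* is understood through potential functions [2] and traveling waves [3]. Takeuchi, Tanaka, and Kasai [4] replaced the chain by a $K$-dimensional lattice, and argued from a continuum approximation that the limiting threshold does not depend on $K$. Kasai [5] recently proved saturation over the erasure channel in every dimension, even from a bounded seed.

The case for $K>1$ made in [4] rests on robustness against bursts. The evidence is due to Ohashi et al. [6], who compared $K=1$ and $K=2$ numerically at an equal number $n$ of coupled sections. Single bursts in chains were analyzed in [7]. To our knowledge, no theorem has quantified what the dimension gains at equal $n$.

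We answer this question for independent random bursts. Averaging over one coupling window leaves fluctuations of order $n^{-1/2}$ in every dimension. However, the *wall* between decoded and undecoded sections is a $(K-1)$-dimensional elastic surface, which averages over many windows. Larkin's heuristic for such surfaces [8], [9] suggests a gap of order $n^{-2/(5-K)}$. The existence of pinning was proved for simpler interface models in [10], [11].

The main contributions concern density evolution (DE) under Assumption 1, with polynomial side length and two terminated faces. Let $\epsilon^*$ be the burst-free potential threshold. Let $\epsilon_{\rm BP}$ and $\epsilon_{\rm M}$ be the BP and Maxwell thresholds with bursts, measured by the mean erasure probability.

(i) Larkin's prediction is proved as an upper bound on $|\epsilon_{\rm M}-\epsilon_{\rm BP}|$ in every dimension. For $K\ge5$, saturation holds to any prescribed power of $1/n$ (Theorem 1).

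(ii) The bound is shown to be sharp for $K=1,2$ (Theorem 2). Its sharpness for $K=3,4$ is not claimed.

(iii) The exponent of the total loss $\epsilon^*-\epsilon_{\rm BP}$ is determined for every $K$, together with the constant for $K\ge4$ (Corollary 1).

Theorem 1 is proved by constructing a family of almost stationary walls to every order of perturbation theory. Two borrowed ideas are adapted for this purpose. The linearized equation is simplified by means of the derivative along the family, as in Moser's theory of foliations [12]. Means are removed by counterterms and fluctuations are controlled by derivatives with respect to the noise, as in [13]. The comparison arguments follow the pattern of Fife and McLeod [14].

## II. System Model

### A. Notation

Fix $K\ge1$ and $\sigma\ge4$. For coupling width $W$, put
$$d=K-1,\quad w=2W+1,\quad n=w^K,\quad L=\lceil n^\sigma\rceil,\quad \varsigma=n^{-1/2}\log n .$$
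All limits are taken as $W\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $W$. The supremum norm is $\|\cdot\|$.

Positions are written $l=(y,z)\in\mathbb Z_L^d\times\mathbb Z$, and those with a given $y$ form a *column*. The operator $A$ averages over shifts in $[-W,W]^K$. The operator $B$ averages over shifts of $y$ in $[-W,W]^d$, with $B=I$ for $K=1$. The symbol $\nabla f$ stands for any difference $f(y+m)-f(y)$ with $|m|_\infty\le w$. For a function $\phi$ on $\mathbb R$ and a height $s\in\mathbb R$, we write $\phi_s(z)=\phi(x)$ with $x=z/w-s$.

### B. Uncoupled System

The uncoupled DE is $u\mapsto\epsilon\lambda(g(u))$. We use the affine coordinate $a=g(u)$ of [4]. Let $q=g^{-1}$, and let $Q$ and $\Lambda$ be the primitives of $q$ and $\lambda$ that vanish at zero.

**Assumption 1.** The maps $\lambda,g:[0,1]\to[0,1]$ are smooth, with $\lambda(0)=\lambda'(0)=g(0)=0$, $g(1)=1$, $\lambda'>0$ on $(0,1]$, and $g'>0$ on $[0,1)$. For some $\epsilon^*\in(0,1)$, the potential
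$$V(a)=Q(a)-\epsilon^*\Lambda(a)\tag{1}$$
has exactly three stationary points $0<a_{\rm U}<a_{\rm B}<1$, with $V(a_{\rm B})=0$ and $V''(a_{\rm B})>0$.

Regular LDPC codes with degrees $3\le d_v<d_c$ satisfy Assumption 1. Indeed, for $\lambda(a)=a^{d_v-1}$ and $g(u)=1-(1-u)^{d_c-1}$, the function $u/\lambda(g(u))$ has a single stationary point, and $Q(1)<\Lambda(1)$. We extend $q$ and $\lambda$ smoothly to negative arguments.

### C. Spatially-Coupled System with Bursts

A burst erases a fraction $b_l\in[0,1]$ of section $l$. The variables $b_l$, $l\in\mathbb Z_L^K$, are i.i.d. with a fixed law of mean $\bar b<\epsilon^*$ and positive variance. They are extended periodically in $z$. The remaining symbols pass through a common erasure channel. If the overall mean erasure probability is $\epsilon\in[\bar b,1]$, that of section $l$ is
$$\epsilon_l=\epsilon+(1-\epsilon)\xi_l,\qquad \xi_l=(b_l-\bar b)/(1-\bar b).\tag{2}$$
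We denote this field by $\boldsymbol\epsilon$. The sections outside $1\le z\le L$ are shortened, as in the hyperplane termination of [6]. The DE is
$$q(a^{(t+1)})=A\big[1_{\{1\le z\le L\}}\,\boldsymbol\epsilon\,\lambda(Aa^{(t)})\big],\qquad a^{(0)}=1.\tag{3}$$
It decreases to the largest fixed point (FP) $a^\infty$. The *BP threshold* $\epsilon_{\rm BP}$ is the supremum of the $\epsilon$ for which $a^\infty=0$.

The potential of the unterminated periodic system and its gradient are
$$H_\epsilon(a)=\sum_{l\in\mathbb Z_L^K}\{Q(a(l))-\epsilon_l\Lambda(Aa(l))\},\qquad \mathcal E_\epsilon(a)=q(a)-A[\boldsymbol\epsilon\lambda(Aa)].\tag{4}$$
We also apply $\mathcal E_\epsilon$ to non-periodic profiles. Its derivative is the symmetric operator
$$\mathcal H=q'(a)-J,\qquad JX=A[\boldsymbol\epsilon\lambda'(Aa)AX].\tag{5}$$

Two elementary estimates are used throughout. First, let $\mathcal G$ be the event that $|\sum_{l\in\mathcal B}\xi_l|\le n\varsigma$ for every box $\mathcal B$ with sides at most $w$. By Hoeffding's inequality, $\mathcal G$ fails with probability $O(n^{-C})$ for every $C$. On $\mathcal G$, every bounded Lipschitz function $\chi$ satisfies
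$$\Big|\sum_{l\in\mathcal B}\xi_l\,\chi_s(z)\prod_{i=1}^kAX_i(l)\Big|\le C_{k,\chi}\,n\varsigma\prod_{i=1}^k\|X_i\|.\tag{6}$$
To see this, expand each $AX_i$ into indicators of cubes, note that intersections of boxes are boxes, and sum by parts in $z$.

Second, call $l$ *stable* for a profile $a$ if, on the cube of radius $w$ around $l$, the profile stays in a fixed small neighborhood of one of the points $0$, $a_{\rm B}$. On $\mathcal G$ and for $\epsilon$ near $\epsilon^*$, Assumption 1 gives a constant $\rho<1$ such that, at stable positions,
$$\sum_{l'}|J(l,l')|\le\rho\,q'(a(l)),\qquad\text{and hence}\quad(\mathcal H1)(l)\ge c.\tag{7}$$
If $|\mathcal HX|\le e$ on a layer of stable positions, iterating (7) gives
$$|X|\le Ce+C\rho^t\|X\|\quad\text{at depth $tw$ inside the layer.}\tag{8}$$
By the mean value theorem, (8) also applies to $X=a-a'$ if both profiles are near the same point and $|\mathcal E_\epsilon(a)-\mathcal E_\epsilon(a')|\le e$.

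**Proposition 1.** W.h.p., for all $\epsilon$ in a fixed neighborhood of $\epsilon^*$, the periodic system has a unique FP $\hat a_\epsilon$ near $a_{\rm B}$. The function $H_\epsilon(\hat a_\epsilon)$ has derivative at most $-cL^K$ there, and has a unique zero $\epsilon_{\rm M}$, called the *Maxwell threshold*. Moreover,
$$\epsilon_{\rm BP}\le\epsilon_{\rm M}+Cw/L,\qquad \epsilon^*-\epsilon_{\rm M}=(\theta_K+o(1))/n,\tag{9}$$
with
$$\theta_K=\frac{(1-\epsilon^*)^2\operatorname{Var}(\xi_l)\,\lambda(a_{\rm B})^2}{2q'(a_{\rm B})\Lambda(a_{\rm B})}\sum_{t\ge1}\rho_{\rm B}^{\,t-1}I_t^K .$$
Here $\rho_{\rm B}=\epsilon^*\lambda'(a_{\rm B})/q'(a_{\rm B})<1$, and $I_t$ is the density at zero of a sum of $2t$ independent uniform variables on $[-1/2,1/2]$.

For LDPC codes, $H_\epsilon(\hat a_\epsilon)$ is proportional to the number of residual checks minus the number of residual erased bits. Thus $\epsilon_{\rm M}$ is the usual counting bound on optimal decoding [15]. This interpretation is not used below.

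*Proof:* By (7), the periodic DE contracts a small ball around $a_{\rm B}$, and $\|\hat a_\epsilon-a_{\rm B}\|=O(\varsigma+|\epsilon-\epsilon^*|)$. Since $\hat a_\epsilon$ is stationary,
$$\frac{d}{d\epsilon}H_\epsilon(\hat a_\epsilon)=-\sum_l(1-\xi_l)\Lambda(A\hat a_\epsilon)=-L^K\{\Lambda(a_{\rm B})+O(\varsigma+|\epsilon-\epsilon^*|)\}.$$
Put $\tilde\xi=(1-\epsilon^*)\xi$ and $\varphi=\hat a_{\epsilon^*}-a_{\rm B}$. By (6), the FP equation reads $q'(a_{\rm B})(I-\rho_{\rm B}A^2)\varphi=\lambda(a_{\rm B})A\tilde\xi+O(\varsigma^2)$. A second-order expansion yields
$$H_{\epsilon^*}(\hat a_{\epsilon^*})=-\Lambda(a_{\rm B})\sum_l\tilde\xi_l-\frac{\lambda(a_{\rm B})^2}{2q'(a_{\rm B})}\sum_{t\ge1}\rho_{\rm B}^{\,t-1}\,\tilde\xi\cdot A^{2t}\tilde\xi+O(\varsigma^3L^K).$$
The two explicit terms have variance $O(L^K)$, so their fluctuations are $o(L^K/n)$. Also, $nA^{2t}(l,l)$ is at most one and tends to $I_t^K$. This proves the assertions about $\epsilon_{\rm M}$.

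Restrict $\hat a_\epsilon$ to $1-W\le z\le L+W$. Its potential in the terminated system is $H_\epsilon(\hat a_\epsilon)+O(wL^d)$, which is negative for $\epsilon=\epsilon_{\rm M}+Cw/L$. A minimizer of that potential over $[0,1]$-valued profiles is then a nonzero FP of (3). ∎

## III. Continuum Approximation

We first construct a planar wall for the burst-free lattice system, accurate to every order in $1/w$. Let $S$ be convolution with an even, compactly supported probability measure on $\mathbb R$, and put
$$\mathcal F_S(\phi)=q(\phi)-\epsilon^*S\lambda(S\phi).$$
If $\phi$ runs from $0$ to $a_{\rm B}$ and $\phi'$ is integrable, the symmetry of $S$ gives
$$\int\phi'\,\mathcal F_S(\phi)\,dx=V(a_{\rm B})=0.\tag{10}$$
Let $S_\infty$ and $S_w$ correspond to the uniform measures on $[-1/2,1/2]$ and $\{m/w:|m|\le W\}$.

We use the following result of [3, Sec. II]. Suppose that two FPs of a nondecreasing scalar recursion have equal potential, that there are FPs between them, and that all of these have larger potential. Then the continuum SC system with a uniform window has a nondecreasing stationary profile joining the two FPs. Hence there is a nondecreasing $U$ with $U(-\infty)=0$, $U(\infty)=a_{\rm B}$, and $\mathcal F_{S_\infty}(U)=0$.

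Let $\mathcal X$ be the space of smooth functions with the seminorms $\sup_xe^{\kappa_0|x|}|\phi^{(i)}(x)|$, $i\ge0$.

**Lemma 1.** For small $\kappa_0>0$, we have $U>0$, $U'>0$, and $U'\in\mathcal X$. There is a function $\Phi$, depending on $W$, such that $\Phi-U=O(1/w)$ and $\mathcal F_{S_w}(\Phi)=O(n^{-C})$ in $\mathcal X$ for every $C$.

*Proof:* Each application of $S_\infty$ gains a derivative and spreads positivity. Thus $U$ is smooth, has bounded derivatives, and is positive. The operator
$$T\phi=\epsilon^*q'(U)^{-1}S_\infty[\lambda'(S_\infty U)S_\infty\phi]$$
has a kernel that is positive exactly for $|x-x'|<1$. Since $TU'=U'$, we have $U'>0$.

Outside a compact interval, $T1\le\rho$. Choose $\kappa_0$ with $\rho e^{\kappa_0}<1$. Iteration in the tails, followed by differentiation, shows that a bounded solution of $\phi=T\phi+Y$ with $Y\in\mathcal X$ belongs to $\mathcal X$. Its seminorms are controlled by $\|\phi\|$ and those of $Y$. In particular, $U'\in\mathcal X$.

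On $L^\infty$, the operator $T$ is the sum of a compact operator and one of norm at most $\rho$. It preserves integration against $q(U)'>0$. Suppose that $\phi$ is an eigenfunction whose eigenvalue has modulus at least one. Then $|\phi|\le T|\phi|$, and integration forces equality. Hence $\phi$ never vanishes and has constant argument. The eigenvalue is therefore $1$, and $\phi$ is a multiple of $U'$. There is no Jordan block, since $M_\infty=\int q(U)'U'>0$.

Consequently, $T-P$ has spectral radius less than one, where $P\phi=M_\infty^{-1}U'\int q(U)'\phi$. The operator $RY=\sum_{t\ge0}(T-P)^t(I-P)(Y/q'(U))$ is continuous on $\mathcal X$, and
$$\mathcal F'_{S_\infty}(U)\,RY=Y-M_\infty^{-1}\,q(U)'\int U'Y.\tag{11}$$

We have $(S_w-S_\infty)\phi=O(1/w)$ in $\mathcal X$ whenever $\phi'$ is bounded in $\mathcal X$. Suppose that $\Phi-U=O(1/w)$ and $Y=\mathcal F_{S_w}(\Phi)=O(w^{-k})$, which holds for $\Phi=U$ and $k=1$. Then (10) gives $\int U'Y=O(w^{-k-1})$. By (11), $\mathcal F_{S_w}(\Phi-RY)=O(w^{-k-1})$. We iterate this step, letting the number of steps tend to infinity sufficiently slowly with $W$. ∎

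Put $\Psi=q(\Phi)'$, $M=\int\Psi\Phi'$, and $c_0=\Lambda(a_{\rm B})/M$. Define the column product
$$\langle X,Y\rangle=\frac1{Mw}\sum_zX(y,z)Y(y,z),$$
which is a function of $y$. Let $\mathcal H_0$ be the operator (5) for $a=\Phi_s$ and $\boldsymbol\epsilon\equiv\epsilon^*$.

**Lemma 2.** There are $\kappa>0$ and operators $R_s=\sum_{t\ge0}B^{2t}R_{s,t}$ with the following properties. Each $R_{s,t}$ acts within columns. It and each of its $s$-derivatives have norm $O(e^{-ct})$ in the supremum norms with weight $e^{\kappa'|x|}$, $|\kappa'|\le\kappa$. For $\phi=\phi(y)$,
$$\langle\Psi_s,\Phi_s'\rangle=1,\quad \mathcal H_0(\phi\Phi'_s)=\Psi_s(I-B^2)\phi,\quad R_s(\phi\Psi_s)=0,\quad\langle\Psi_s,R_sY\rangle=0,\tag{12}$$
$$\mathcal H_0R_sY=Y-\Psi_s\langle\Phi'_s,Y\rangle,\qquad R_s\mathcal H_0X=X-\Phi'_s\langle\Psi_s,X\rangle.\tag{13}$$
These identities hold up to *negligible* errors. That is, for inputs bounded by a power of $n$, the errors and their $s$-derivatives are $O(n^{-C})$ for every $C$, with an additional factor $e^{-\kappa|x|}$ if they depend on $z$.

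*Proof:* Write $\mathcal H_0=q'(\Phi_s)(I-B^2T_s)$, where $T_s$ acts within columns, and put $P_sX=\Phi_s'\langle\Psi_s,X\rangle$. Differentiating $\mathcal F_{S_w}(\Phi)$ gives $T_s\Phi_s'=\Phi_s'$, and Poisson summation gives $\langle\Psi_s,\Phi'_s\rangle=1$, both up to negligible errors. Since $q'(\Phi_s)T_s$ is symmetric, $P_s^2=T_sP_s=P_sT_s=P_s$ in the same sense.

Identify a column with a step function of $x$. On such functions, $T_s-P_s$ differs from $T-P$ by $O(1/w)$ in norm. A fixed power of $T_s-P_s$ therefore has norm at most $1/2$. Conjugation by the weight changes $T_s-P_s$ by $O(\kappa)$, and its $s$-derivatives are bounded. Thus
$$R_{s,t}=(T_s-P_s)^t(I-P_s)\,q'(\Phi_s)^{-1}$$
has the stated bounds. The identities follow by summing the geometric series. ∎

Negligible errors are omitted hereafter. Every calculation below consists of a bounded number of operations of polynomially bounded norm, so these errors remain negligible.

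By (12), displacements of the wall are governed by $I-B^2$. For $1\le\ell\le L^{1/2}$, put $\mu=\ell^{-2}$ and $\Gamma=(I-B^2+\mu)^{-1}$. On the torus $\mathbb Z_L^d$, define
$$E_r(y)=(wr)^{-d}\Big(1+\frac{|y|}{wr}\Big)^{-d-1},\qquad\mathcal K_i=\sum_{r\in\{1,2,4,\dots\},\ r\le\ell}r^iE_r .$$
Note that $\mu\mathcal K_2\le\mathcal K_0\le\mathcal K_1\le\mathcal K_2$.

**Lemma 3.** Let $i\ge0$ and $j\in\{0,1,2\}$. Then
$$|f|\le\mathcal K_i\ \Rightarrow\ |\nabla^j\Gamma f|\le n^{o(1)}\mathcal K_{i+2-j},\qquad\quad\|\nabla^j\Gamma f\|\le n^{o(1)}\ell^{2-j}\|f\|.\tag{14}$$
Furthermore, $\sum_te^{-ct}B^{2t}\mathcal K_i\le C\mathcal K_i$ and $\sum_y\mathcal K_2(y)^2\le n^{o(1)}w^{-d}\ell^{(4-d)_+}$.

*Proof:* In one dimension, the kernel of $B^t$ is symmetric and unimodal, and its maximum is $O(1/(w\sqrt t))$ by Fourier inversion. Hence $\nabla B^t$ has $\ell^1$ norm $O(t^{-1/2})$ in every dimension. Splitting $B^{2t}$ into factors shows that the kernel of $\nabla^jB^{2t}$ is $O(w^{-d}t^{-(d+j)/2})$. By Hoeffding's inequality, it is negligible for $|y|>w\sqrt t\log n$.

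In the series $\Gamma=\sum_{t\ge0}(1+\mu)^{-t-1}B^{2t}$, the terms with $t>\ell^2\log^2n$ are negligible. Apart from the term $t=0$, the kernel of $\nabla^j\Gamma$ is therefore at most $n^{o(1)}\mathcal K_{2-j}$ in absolute value.

Splitting a convolution at $|y'|=|y|/2$ gives $E_r*E_{r'}\le CE_{\max(r,r')}$. Thus $\mathcal K_i*\mathcal K_{i'}\le C(\log n)\mathcal K_{i+i'}$. A shift by $O(tw)$ changes $\mathcal K_i$ by a factor $O((1+t)^{d+1})$. These facts, with $\sum_yE_r\le C$ and $\sum_yE_r^2\le C(wr)^{-d}$, prove the lemma. ∎

## IV. Potential Theory

We begin with Larkin's heuristic. A patch of wall spanning $\ell^d$ windows feels a mean random force $n^{-1/2}\ell^{-d/2}$. A displacement by one window produces an elastic force $\ell^{-2}$. The wall stays flat while the latter dominates, and a driving force of order $\ell^{-2}$ should then suffice to move it. The largest admissible $\ell$ leads to the exponent
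$$\alpha_K=\frac2{5-K}\quad(K\le4),\qquad\alpha_K=\infty\quad(K\ge5).$$

**Theorem 1.** Consider the system (3) under Assumption 1, with $L=\lceil n^\sigma\rceil$. For every $0<\alpha<\min\{\alpha_K,\sigma-2\}$, w.h.p.
$$|\epsilon_{\rm M}-\epsilon_{\rm BP}|\le n^{-\alpha}.$$

Additional shortening only helps the decoder. The lower bound on $\epsilon_{\rm BP}$ therefore also holds for the hypercube boundary used in [4].

Fix $\alpha'$ between $\alpha$ and $\min\{\alpha_K,\sigma-2\}$, and put
$$\mu=\ell^{-2}=n^{-\alpha'},\qquad\gamma=n^{-1/2}\ell^{(4-d)_+/2}.$$
The condition $\alpha'<\alpha_K$ says exactly that $\gamma\le n^{-c}$.

We attach the wall to the height $s$ by a spring of stiffness $\mu$, and expand in a formal parameter $\tau$:
$$a=\Phi_s+\sum_{k\ge1}a_k\tau^k,\qquad\epsilon(\tau)=\epsilon^*+\sum_{k\ge1}e_k\tau^k,\qquad\boldsymbol\epsilon(\tau)=\epsilon(\tau)+(1-\epsilon(\tau))\tau\xi .\tag{15}$$
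The numbers $e_k$ will be deterministic and independent of $s$. The equation to be solved is
$$q(a)-A[\boldsymbol\epsilon(\tau)\lambda(Aa)]+\mu h\Psi_s=0,\qquad h=\langle\Psi_s,a-\Phi_s\rangle.\tag{16}$$
Its coefficient of order $k$ has the form
$$\mathcal H_0a_k+\mu h_k\Psi_s=Y_k,\qquad Y_k=\tilde Y_k+e_kA\lambda(A\Phi_s),$$
where $\tilde Y_k$ involves only $\xi$ and coefficients of lower order. By Lemma 2, a solution is
$$h_k=\Gamma\langle\Phi'_s,Y_k\rangle,\qquad a_k=h_k\Phi'_s+R_sY_k.\tag{17}$$
Since $\langle\Phi_s',A\lambda(A\Phi_s)\rangle=c_0>0$, we may choose $e_k$ so that $\mathbb Eh_k=0$ at $s=0$.

Each $a_k$ is a polynomial in $\xi$. By induction, each of its $s$-derivatives is deterministically $O(\mu^{-2k})$, with an exponent independent of the number of derivatives. By translation invariance, $\mathbb Eh_k$ does not depend on $y$ and is $1/w$-periodic in $s$. A function $f$ with this period satisfies $\|f-f(0)\|\le w^{-i}\|f^{(i)}\|$ for every $i\ge1$. Hence $\mathbb Eh_k$ and its $s$-derivatives are negligible.

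The deterministic bound is useless for summing the series, because $\Gamma$ has norm $1/\mu$. The next lemma establishes the necessary cancellations. For a deterministic weight $\omega$, we write $X\prec\omega$ if the following holds for all $i\ge0$ and $\vartheta,C>0$: with probability $1-O(n^{-C})$, the bound
$$|\partial_s^iX|\le n^\vartheta\omega$$
holds at all heights and positions, and continues to hold when any one variable $\xi_j$ is replaced by any value in the convex hull of its support. By Leibniz's rule, such bounds can be multiplied and passed through $R_s$, $\Gamma$, and column products.

**Lemma 4.** For every fixed $k\ge1$, we have $a_k\prec\gamma^k$ and $e_k\prec\gamma^k$.

*Proof:* Assume the assertion for all orders below $k$. Let $\mathcal H$ and $J$ denote the formal series obtained by substituting (15) into (5).

*Step 1: Reduction to $h_k$.* Each term of $\tilde Y_k$ has total order $k$ and contains at most one explicit factor $\xi$. By (6), this factor contributes $\varsigma\prec\gamma$. Thus $\tilde Y_k\prec\gamma^k$, and consequently $e_k\prec\gamma^k$ and $R_sY_k\prec\gamma^k$. It remains to prove $h_k\prec\gamma^k$. The same use of (6) gives
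$$J_i(l,l')\prec\gamma^i/n\quad(i<k),\qquad J_i(l,l')=0\quad\text{for }|l-l'|_\infty\ge w.\tag{18}$$

*Step 2: The translation mode.* Put $\psi=-\partial_sa$, so that $\psi_0=\Phi'_s$. Only the spring in (16) depends explicitly on $s$. Hence
$$\mathcal H\psi=\mu\chi,\qquad\chi=\partial_s(h\Psi_s).\tag{19}$$
Here $\chi_0=0$, and $\chi_i\prec\gamma^ie^{-\kappa|x|}$ for $i<k$. By (13) and (19),
$$\psi_i=\Phi_s'\langle\Psi_s,\psi_i\rangle+R_s\Big(\mu\chi_i-\sum_{i'=1}^i\mathcal H_{i'}\psi_{i-i'}\Big).$$
Induction on $i$ yields $\psi_i\prec\gamma^ie^{-\kappa|x|}$ for $i<k$.

*Step 3: Response to one section.* Fix $j=(y_j,z_j)\in\mathbb Z_L^K$, and put $X=\tau^{-1}\partial a/\partial\xi_j$. Then
$$\mathcal HX+\mu\Psi_s\langle\Psi_s,X\rangle=Z,\qquad Z=(1-\epsilon(\tau))A[1_j\lambda(Aa)],\tag{20}$$
where $1_j$ is the periodic indicator of $j$. Let $x_j$ be the distance from $s$ to $(z_j+L\mathbb Z)/w$, and put
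$$\omega_j=w^{-1}(e^{-\kappa x_j/2}+L^{-1}).$$
In this step, all the kernels $\mathcal K_i$ are evaluated at $y-y_j$. We have $Z_i\prec\gamma^i\omega_j\mathcal K_0e^{\kappa|x|/2}$ for $i<k$.

The series $\langle\Psi_s,\psi\rangle$ has constant term one, and is therefore invertible. We may thus write
$$X=\phi\psi+X^\perp,\qquad\phi=\phi(y),\qquad\langle\Psi_s,X^\perp\rangle=0.$$
We claim that, for $i<k$,
$$\phi_i\prec\gamma^i\omega_j\mathcal K_2,\qquad\nabla\phi_i\prec\gamma^i\omega_j\mathcal K_1,\qquad X^\perp_i\prec\gamma^i\omega_j\mathcal K_1e^{\kappa|x|/2}.\tag{21}$$

Take the column product of (20) with $\psi$ and use (19). This gives the conservation law
$$-\sum_{y'}\Omega(y,y')+\mu\langle\Psi_s,\psi\rangle^2\phi+\mu\langle\chi,X\rangle=\langle\psi,Z\rangle,\tag{22}$$
with the flux
$$\Omega(y,y')=\frac1{Mw}\sum_{z,z'}J(l,l')\{\psi(l)X(l')-\psi(l')X(l)\}.$$
The flux is antisymmetric because $J$ is symmetric. The expression in braces equals
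$$\psi(l)\psi(l')\{\phi(y')-\phi(y)\}+\psi(l)X^\perp(l')-\psi(l')X^\perp(l),$$
so $\phi$ enters $\Omega$ only through $\nabla\phi$. If $J$ and $\psi$ are replaced by their constant terms, $\Omega$ reduces to $B^2(y,y')\{\phi(y')-\phi(y)\}$. Indeed, the symmetric operator $q'(\Phi_s)T_s$ maps $\Phi'_s$ to $\Psi_s$, and $\langle\Psi_s,X^\perp\rangle=0$.

Suppose that (21) holds below order $i$. The coefficient of order $i$ in (22) is then
$$(I-B^2+\mu)\phi_i=\sum_{|m|_\infty<w}\tilde\Omega(y,y+m)+f,$$
where $\tilde\Omega$ and $f$ involve only lower-order coefficients of $\phi$ and $X^\perp$. By (18) and Step 2,
$$\tilde\Omega\prec w^{-d}\gamma^i\omega_j\mathcal K_1,\qquad f\prec\gamma^i\omega_j(\mathcal K_0+\mu\mathcal K_2)\le2\gamma^i\omega_j\mathcal K_0.$$
Since $\tilde\Omega$ is antisymmetric, the sum over $m$ equals
$$\frac12\sum_m\{\tilde\Omega(y,y+m)-\tilde\Omega(y-m,y)\}.$$
This is a sum of $O(w^d)$ differences $\nabla$. Applying $\Gamma$ and Lemma 3 proves the first two bounds in (21).

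For the third bound, note that $\mathcal H(\phi\psi)=\mu\phi\chi-\mathcal C\phi$, where
$$\mathcal C\phi(l)=\sum_{l'}J(l,l')\psi(l')\{\phi(y')-\phi(y)\}.$$
Applying $R_s$ to (20) gives
$$X^\perp=R_s\big[Z-(\mathcal H-\mathcal H_0)X^\perp-\mu\phi\chi+\mathcal C\phi\big].$$
The coefficient of order $i$ in the brackets is $\prec\gamma^i\omega_j\mathcal K_1e^{\kappa|x|/2}$. Lemmas 2 and 3 complete the proof of (21).

*Step 4: Concentration.* Since $\partial h/\partial\xi_j=\tau\phi\langle\Psi_s,\psi\rangle$, we have shown that
$$\partial h_k(y)/\partial\xi_j\prec\gamma^{k-1}\omega_j\mathcal K_2(y-y_j).$$
By Lemma 3,
$$\sum_j\omega_j^2\,\mathcal K_2(y-y_j)^2\le n^{o(1)}w^{-1-d}\ell^{(4-d)_+}=n^{o(1)}\gamma^2.$$
For a function $G$ of independent variables, Burkholder's inequality implies, for $p\ge2$,
$$\|G-\mathbb EG\|_{L^p}^2\le C_p\sum_j\|G-G^{(j)}\|_{L^p}^2,$$
where $G^{(j)}$ is obtained by resampling $\xi_j$.

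Apply this to $G=\partial_s^ih_k(y)$. The definition of $\prec$ controls the derivative along the whole segment from $\xi_j$ to its resampled value. The deterministic polynomial bound handles the exceptional event. Since $\mathbb EG$ is negligible, we obtain $\|G\|_{L^p}=O(n^\vartheta\gamma^k)$ for all $p$ and $\vartheta$.

The function $h_k$ is $L/w$-periodic in $s$. Markov's inequality and a polynomially fine net thus give the bound simultaneously for all $y$ and $s$. Changing one variable changes $h_k$ by $\prec\gamma^k$, by the derivative bound. Hence $h_k\prec\gamma^k$. ∎

*Proof of Theorem 1:* Truncate $a$ and $\epsilon(\tau)$ at an order $k_0$ with $\gamma^{k_0}\le L^{-3}$, and set $\tau=1$. This defines profiles $a^s$ and a deterministic number $\epsilon_W=\epsilon^*+o(1)$. By Taylor's theorem in $\tau$, Lemma 4, and $|\xi_l|\le C$, the residual in (16) is $\prec\gamma^{k_0}$. Thus w.h.p., for all $s$,
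$$\|a^s-\Phi_s\|=o(1),\quad\|\partial_sa^s\|\le C,\quad|\mathcal E_{\epsilon_W}(a^s)|+|\partial_s\mathcal E_{\epsilon_W}(a^s)|\le\mu e^{-\kappa|x|}+L^{-2}.\tag{23}$$
By construction, $a^{s+L/w}(y,z+L)=a^s(y,z)$.

We first identify $\epsilon_W$. For $0\le s\le L/w$, let $H(s)$ be the sum of $Q(a^s)-\epsilon_l\Lambda(Aa^s)$ over all positions with $|z|\le3L$, at $\epsilon=\epsilon_W$. By (8) and (23), the quantities $a^s-\hat a_{\epsilon_W}$ and $\partial_sa^s$ are $O(L^{-2})$ for $z\ge3L/2$. Likewise, $a^s$ and $\partial_sa^s$ are $O(L^{-2})$ for $z\le-L$. Periodicity gives
$$H(0)-H(L/w)=H_{\epsilon_W}(\hat a_{\epsilon_W})+O(L^{K-2}).$$
On the other hand,
$$H'(s)=\sum_{|z|\le3L}\mathcal E_{\epsilon_W}(a^s)\,\partial_sa^s+O(L^{K-2})=O(\mu wL^d+L^{K-2}).$$
Hence $H_{\epsilon_W}(\hat a_{\epsilon_W})=O(\mu L^K)$, and Proposition 1 yields $\epsilon_W=\epsilon_{\rm M}+O(\mu)$.

We next prove that decoding succeeds at $\epsilon=\epsilon_W-\delta$ with $\delta=n^{-\alpha}/2$. If $\inf a^s=-t<0$, then $t=o(1)$, and (23) with $\lambda'(0)=0$ gives $ct\le2\mu+Ct^2$. Thus $a^s\ge-C\mu$. Choose $C_1$ large and put $\bar a^s=a^s+C_1\mu>0$. Then
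$$\mathcal E_\epsilon(\bar a^s)=\mathcal E_{\epsilon_W}(\bar a^s)+\delta A[(1-\xi)\lambda(A\bar a^s)],$$
and the last term is nonnegative. There is a constant $x_1$ such that all positions with $|x|\ge x_1$ are stable. At these positions, the first term is positive by (7). For $|x|\le x_1$, the first term is $O(\mu)$ and the second is at least $c\delta$. Therefore $\mathcal E_\epsilon(\bar a^s)>0$ everywhere.

The limit $a^\infty$ of (3) has finite support and satisfies $\mathcal E_\epsilon(a^\infty)\le0$. Its maximum $m$ obeys $q(m)\le(\epsilon^*+o(1))\lambda(m)$, so $m\le a_{\rm B}+o(1)$. For very negative $s$, we thus have $a^\infty<\bar a^s+t$ with some $t=o(1)$.

Decrease $t$ to zero, and then increase $s$ to infinity. Throughout this deformation, the upper profile is positive, and $\mathcal E_\epsilon$ of it is positive on the support of $a^\infty$. In the first stage, this follows from (7). At a first point of contact, monotonicity of $\lambda$ would give $0<\mathcal E_\epsilon(a^\infty)$, which is impossible.

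Hence $a^\infty\le\bar a^s$ for all $s$, so $m=o(1)$. Now $q(m)\le\lambda(m)$ forces $m=0$. We conclude that $\epsilon_{\rm BP}\ge\epsilon_{\rm M}-n^{-\alpha}$. The opposite bound follows from (9). ∎

## V. Pinning in One and Two Dimensions

For $K=1$, one unfavorable stretch stops the wall. For $K=2$, the decoder must be blocked along an entire line, although the random force has mean zero. We construct such a line by choosing repeatedly between two continuations. Local optimization of a path was used for zero-mean pinning in [11], and minima of local barriers were used in [10].

**Theorem 2.** Consider the system (3) under Assumption 1, with $L=\lceil n^\sigma\rceil$ and $K\in\{1,2\}$. There is $c>0$ such that w.h.p. $\epsilon^*-\epsilon_{\rm BP}\ge cn^{-\alpha_K}$.

Define the random force
$$\zeta(y,s)=(1-\epsilon^*)\langle\beta_s,\xi\rangle,\qquad\beta=\Lambda(S_w\Phi)'.$$
The notation $(B\zeta)(y,s)$ means an average in $y$ at fixed $s$.

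**Lemma 5.** Let $K\le2$ and $0\le\delta=\epsilon^*-\epsilon\le\varsigma$. Let $h=h(y)$ satisfy $|\nabla h|\le\bar p$ and $|\nabla\nabla h|\le\bar e$, where $\varsigma\le\bar e\le\bar p=o(1)$. On $\mathcal G$, there is a profile $a=\Phi_{h(y)}+O(\varsigma+\bar p^2)$ with
$$\mathcal E_\epsilon(a)=\Psi_{h(y)}\big\{(B^2-I)h(y)-(B\zeta)(y,h(y))+c_0\delta\big\}+O(\bar e\bar p+\bar p^3).\tag{24}$$

*Proof:* Put $Y_s=A[(\boldsymbol\epsilon-\epsilon^*)\lambda(A\Phi_s)]$ and $r_s=R_sY_s$. By (6), both $r_s$ and $\partial_sr_s$ are $O(\varsigma)$, and
$$\langle\Phi'_s,Y_s\rangle=B\zeta-c_0\delta+O(\varsigma^2).$$
For $K=1$, the profile $\Phi_h+r_h$ satisfies (24) by (6) and (13).

Let $K=2$. On functions of $(z-py)/w$, the operator $A$ acts as an even averaging operator $S^p=S^{-p}$. Hence $\mathcal F_{S^p}(\Phi)=p^2\Xi+O(|p|^3)$, with $\Xi$ bounded in $\mathcal X$. Since (10) holds for every $p$, we have $\int\Phi'\Xi=0$. With $\Theta=-R\Xi$, equation (11) gives
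$$\mathcal F_{S^p}(\Phi+p^2\Theta)=O(|p|^3+p^2/w).$$

Put $p(y)=h(y+w)-h(y)$ and $a=\Phi_{h(y)}+p(y)^2\Theta_{h(y)}+r_{h(y)}$. Fix $y$, and write $s=h(y)$ and $p=p(y)$. Averaging an increment of $h$ over $w$ consecutive starting points shows that
$$h(y')=s+p(y'-y)/w+e(y'),\qquad e(y')=O(\bar e)\quad\text{for }|y'-y|\le w.$$
With $x'=z'/w-s-p(y'-y)/w$, it follows that
$$a(y',z')=(\Phi+p^2\Theta)(x')+\{r_s(y',z')-e(y')\Phi'_s(z')\}+O(\bar e\bar p).$$
In column $y$, the burst-free part of $\mathcal E_\epsilon(a)$ therefore equals $\mathcal H_0(r_s-e\Phi_s')+O(\bar e\bar p+\bar p^3)$. Expanding $\lambda$ to second order and using (6), the remaining part equals $-Y_s+O(\varsigma\bar p+\bar p^3)$. Now (24) follows from (12), (13), and $(B^2-I)e(y)=(B^2-I)h(y)$. ∎

**Lemma 6.** Let $K=2$ and $D=(w^2-1)/12$, and let $\Delta$ be the nearest-neighbor second difference. There is $c>0$ such that, with $F=cw^{-4/3}$, w.h.p. some $\eta:\mathbb Z_L\to\mathbb R$ satisfies
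$$D\Delta\eta(y)\le\zeta(y,\eta(y))-2F,\quad|\eta(y+1)-\eta(y)|\le w^{-5/3+o(1)},\quad\Big|\eta-\frac L{4w}\Big|\le n^{o(1)}.\tag{25}$$

*Proof:* Let $N$ be an even integer with $N\sim w^{5/3}$. Solve the first relation of (25) with equality, from left to right. The scaled slope $v(y)=N\{\eta(y+1)-\eta(y)\}$ has increments
$$(N/D)\{\zeta(y,\eta(y))-2F\}.$$
Since different columns are independent, the random parts are martingale differences. They are $O(w^{-1/3})$, and are conditionally sub-Gaussian with variance proxy $C/N$.

On a block of $N$ columns, run two trials from the same height. The first keeps the incoming slope. The second lowers it by a constant $v_0\ge8$, which is compatible with the inequality in (25). Keep the trial with the larger final slope.

Let $X$ and $Z$ be the slope and height of the second trial minus those of the first. Then $X$ is a martingale starting at $-v_0$, and $Z$ has increments $X/N$. The $L^2$ distance between $\beta$ and its translate by $Z$ is bounded below for $|Z|\ge1$, because $\beta$ converges to a fixed nonzero function in $\mathcal X$. Periodicity plays no role here, since $|Z|=O(w^{4/3})=o(L/w)$. Thus the conditional variance of an increment of $X$ is at least $c/N$ whenever $|Z|\ge1$.

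Take $v_0$ large. By Doob's inequality, with probability at least $1/2$ we have $|X+v_0|\le v_0/2$ throughout the first half of the block. On this event, $Z\le-2$ at the midpoint, and $Z\le-1$ in the second half until $X$ reaches $1$. For fixed $\vartheta$, the process $\exp\{\vartheta X-c\vartheta^2t/(3N)\}$ is a submartingale up to that time, where $t$ counts steps from the midpoint. Optional stopping gives, conditionally on the first half,
$$e^{-3\vartheta v_0/2}\le e^{2\vartheta}\Pr(X\text{ reaches }1)+e^{\vartheta-c\vartheta^2/6}.$$
For large $\vartheta$, this bounds the probability below. Hence $\mathbb EX_{\rm end}^+\ge c_1>0$, uniformly in the incoming state and in $F$.

Choose the constant in $F$ so that $2FN^2/D\le c_1/2$. The selected slope then gains at least $c_1/2$ per block in conditional mean.

Start at any $y_0$, with height $s_0=L/(4w)$ and slope $-\log^4n$. Run $t_0=\lceil8\log^4n/c_1\rceil$ blocks. By the sub-Gaussian bounds, with probability $1-O(n^{-C})$ for every $C$, the slope varies by at most $\log n$ within each block, and after $t\le t_0$ blocks it is at least
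$$-\log^4n+c_1t/2-\sqrt{t_0}\log n.$$
Summing over $t$ shows that the final height exceeds $s_0$. The curve thus first descends and later returns to height at least $s_0$. Stop it at its first return.

W.h.p. such an arc starts at every $y_0\in\mathbb Z_L$. Let $\eta(y)$ be the minimum over all arcs defined at $y$. The arc starting at $y-1$ shows that $\eta(y)<s_0$. Hence $y$ is an interior point of any arc attaining the minimum, and $\eta$ inherits (25) from the arcs. ∎

*Proof of Theorem 2:* We first find $F\asymp n^{-\alpha_K}$ and a height $h$ such that, for $\delta=F/(2c_0)$, the braces in (24) are at most $-F$ and the error is $o(F)$.

For $K=1$, take $F=n^{-1/2}$. The variable $\sqrt n\,\zeta(s)$ is asymptotically Gaussian with positive variance. Values at heights spaced $\log^2n$ apart are independent up to negligible errors. Thus w.h.p. $\zeta(h)\ge2F$ for some $h\in[L/(5w),L/(4w)]$. Lemma 5 applies with $\bar p=\bar e=\varsigma$.

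For $K=2$, we smooth the curve of Lemma 6. Put $f(y)=\zeta(y,\eta(y))$. On $\mathcal G$, sums of $\zeta(\cdot,s)$ and $\partial_s\zeta(\cdot,s)$ over intervals of length at most $w$ are $O(w\varsigma)$. Summation by parts shows that the same holds for $f$, and that
$$Bf(y)=(B\zeta)(y,\eta(y))+O(w^{-5/3+o(1)}).$$
Take $\Gamma$ with $\mu=w^{-1/2}$, and define $h=\Gamma(\mu\eta-Bf+2F)$. Then
$$(B^2-I)h-Bf=-2F-\mu(\eta-h),\qquad\eta-h=\Gamma\{(I-B^2)\eta+Bf-2F\}.\tag{26}$$
The operator $I-B^2$ is an average of second differences. Hence (14) gives
$$|\nabla h|\le w^{-2/3+o(1)},\qquad|\nabla\nabla h|\le w^{-11/12+o(1)},\qquad|\eta-h|\le w^{-5/12+o(1)}.$$

We also need a better one-sided bound on $\eta-h$. Write $B^2-I=DG\Delta$, where $G$ has the kernel
$$G(m)=D^{-1}\sum_{m'>|m|}(m'-|m|)B^2(0,m').$$
This is a symmetric unimodal probability kernel of height $O(1/w)$. Thus $Gf$, like $Bf$, is $O(\varsigma)$. By (25), (26), and positivity of $\Gamma$,
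$$\eta-h\ge\Gamma(B-G)f=\Gamma\{(I-G)Bf-(I-B)Gf\}\ge-w^{-1+o(1)}.$$
The last step uses (14) with $j=2$.

Replacing $Bf$ by $(B\zeta)(y,h(y))$ in (26) costs $w^{-17/12+o(1)}=o(F)$. The braces in (24) are therefore at most $-3F/2+o(F)$. The error in (24) is $w^{-19/12+o(1)}=o(F)$, as required.

In both cases, the braces are $O(\bar e)$ and $\Psi=q(U)'+O(1/w)$. Lemma 5 thus gives a profile with
$$\mathcal E_\epsilon(a)\le-F\,q(U)'(x)+o(F),\qquad x=z/w-h(y),\tag{27}$$
and with $|\mathcal E_\epsilon(a)|=o(F)$ for $|x|\ge\log^2n$. Apply the same construction to the environment reflected in the middle of the slab. By (8), the two profiles differ by $o(F)$ near $z=L/2$. Join them there. The resulting profile, again denoted by $a$, satisfies (27) with $x$ measured from the nearer wall. By (8), it is $o(F)$ outside $L/8\le z\le7L/8$.

Put $\underline a=a-c_2F$ with $c_2$ small. Using (7) at stable positions and (27) elsewhere, we obtain $\mathcal E_\epsilon(\underline a)\le-cF$. Since $\underline a\ge-O(\varsigma)$ and $\lambda'(0)=0$,
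$$\lambda(A\underline a)\le\lambda(A\underline a^+)+O(\varsigma^2),\qquad\varsigma^2=o(F).$$
Hence $\mathcal E_\epsilon(\underline a^+)\le0$. The profile $\underline a^+$ is nonzero and is supported far from the shortened sections. Induction in (3) gives $a^{(t)}\ge\underline a^+$ for all $t$, so decoding fails at $\epsilon^*-\delta$. ∎

Combining Proposition 1 with Theorems 1 and 2 gives the total loss in every dimension.

**Corollary 1.** Consider the system (3) under Assumption 1, with $L=\lceil n^\sigma\rceil$ and $\sigma\ge4$. W.h.p.,
$$\epsilon^*-\epsilon_{\rm BP}=\begin{cases}n^{-1/2+o(1)},&K=1,\\ n^{-2/3+o(1)},&K=2,\\ n^{-1+o(1)},&K=3,\\ (\theta_K+o(1))/n,&K\ge4.\end{cases}$$

*Proof:* For $K\le3$, the upper bounds follow from Theorem 1 and (9). The lower bounds follow from Theorem 2 for $K\le2$, and from (9) for $K=3$. For $K\ge4$, use Theorem 1 with $\alpha=3/2$, together with (9). ∎
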